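# Hidden Convex-Concavity Is Necessary: Classifying the Minimax Problems That Saddle Flow Dynamics Can Solve

Claude

*Autonomous unpublished manuscript*

***Abstract*— A linear change of variable that mixes the two players can turn a nonconvex-nonconcave minimax problem into one that saddle flow dynamics solve exponentially fast. This paper proves a converse. Consider any class of smooth objectives defined by Hessian constraints that survive separable sums and restriction to subspaces. If every member has a stationary point, then one fixed change of variable makes all members strongly convex-strongly concave, with constant equal to the smallest singular value of the Hessians. For classes with nonempty interior, we then classify the query complexity of finding a stationary point known to lie in the unit ball: it is polynomial if the class is convex-concave in some coordinates, and exponential otherwise. A second classification, in which one-sided hidden concavity suffices, treats Lipschitz perturbations of a quadratic. For bilinearly coupled weakly convex-weakly concave problems, this approach gives two sharp thresholds on the coupling strength, separating logarithmic, inverse-square, and exponential complexity.**

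## I. INTRODUCTION

Saddle flow dynamics, introduced in [1], let one group of variables descend an objective while the other group ascends it. Their exponential convergence is well understood for convex-concave objectives with bilinear coupling [2], and optimal discrete-time rates are known for that setting [3].

Convergence can persist without convex-concavity. Linear rates hold for sufficiently bilinear objectives [4] and for interaction-dominant objectives, whose saddle envelope is convex-concave [5]. Liu, Mallada, Li, and You [6] combine a linear change of variable with a proximal step, and thereby make certain weakly convex-weakly concave objectives strongly convex-strongly concave. Su, Zhang, and Zhao [7], [8] treat all objectives whose Hessians have singular values in $[s,l]$, using $O((l/s)^2\log(1/\epsilon))$ gradients. They observe that such objectives need not admit any fixed convex-concave splitting. Concavity in one player alone gives polynomial rates [9]. On the negative side, general nonconvex minimization needs $\Omega(\epsilon^{-2})$ queries [10], and general minimax problems on a cube need exponentially many [11].

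These results give sufficient conditions for particular classes and lower bounds for unrestricted ones. They leave open which classes in between are tractable. In particular, it is unclear whether the change of variable in [6] is one device among many, and how weak the coupling can become before every algorithm fails.

In this paper, we answer these questions for a broad family of dimension-free Hessian constraints. The contributions are as follows.

(i) If all members of a class have stationary points, one change of variable makes them all strongly convex-strongly concave, with an exactly optimal constant. No proximal step is needed, and $O((l/s)\log(1/\epsilon))$ gradients suffice.

(ii) For classes with nonempty interior, given a bound on the norm of a stationary point, polynomial complexity is equivalent to convex-concavity in some coordinates.

(iii) For Lipschitz perturbations of a quadratic, under one further assumption, polynomial complexity is equivalent to one-sided convexity or concavity in some coordinates.

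(iv) For the bilinearly coupled class of [6], we locate both complexity transitions exactly.

Several tools are borrowed. Complementary definite subspaces are the classical sufficient condition for nonsingularity in Lazer's lemma [12]. Our classes are real matrix convex sets in the sense of [13]. Using direct sums to convexify a set of quadratic quantities is familiar from the lossless S-procedure [14], and Lemma 6 is the Lyapunov argument behind the inertia theorem [15]. Our lower bounds are reductions from [10], [11], and [16].

*Notation:* A point $z\in\mathbb R^k\otimes\mathbb R^d$ is viewed as a $k\times d$ matrix with the Frobenius norm. Operators carry the spectral norm, and $\mathbb S^n$ denotes the symmetric $n\times n$ matrices. A matrix $M$ with $k$ columns acts on $z$ as $M\otimes I_d$. For a subspace $E\subseteq\mathbb R^k$, let $E^d:=E\otimes\mathbb R^d$. The Huber function $h_R$ has as its gradient the projection onto the ball of radius $R$, so $0\preceq\nabla^2h_R\preceq I$. Hessian bounds are understood almost everywhere.

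## II. PROBLEM AND RESULT

### A. Problem Statement

We consider
$$\min_x\max_y\ L(z),\qquad z=(x,y)\in\mathbb R^k\otimes\mathbb R^d,\tag{1}$$
where the number $k$ of blocks is fixed and their dimension $d$ is arbitrary. The goal is an $\epsilon$-stationary point, meaning $\|\nabla L(z)\|\le\epsilon$.

**Definition 1** (Class)**.** *A class $\mathcal K$ is a sequence of nonempty closed sets $\mathcal K_d\subset\mathbb S^{kd}$, all of whose elements have norm at most some $l$. We write $L\in\mathcal K$ if $\nabla L$ is Lipschitz and $\nabla^2L\in\mathcal K_d$. The gap of $\mathcal K$ is*
$$s:=\inf\{\sigma_{\min}(H):\ d\ge1,\ H\in\mathcal K_d\}.$$

**Assumption 1.** *Let $H\in\mathcal K_d$. Then $H\oplus H'\in\mathcal K_{d+d'}$ for all $H'\in\mathcal K_{d'}$. Moreover, $(I_k\otimes V)^TH(I_k\otimes V)\in\mathcal K_{d'}$ for all $V\in\mathbb R^{d\times d'}$ with $V^TV=I$.*

In words, independent problems can be placed side by side, and all blocks can be restricted to a common subspace. Bounds on smoothness, on strong or weak convexity in any block, and on the distance of a cross derivative from a multiple of $I$ all satisfy Assumption 1. So does any consistent combination of them.

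Restricting $H\oplus H'$ with $V^T=[\sqrt t I,\ \sqrt{1-t}I]$ shows that $\mathcal K_d$ is convex. By mollification, for each $L\in\mathcal K$ and each $z,z'$,
$$\nabla L(z)-\nabla L(z')=H(z-z')\quad\text{for some }H\in\mathcal K_d.\tag{2}$$

### B. Algorithm

Let $T=[T_+\ T_-]\in\mathbb R^{k\times k}$ be invertible, with one block possibly empty. Set
$$z=T_+u+T_-p,\qquad \bar L(u,p):=L(z).\tag{3}$$
The algorithm is the dynamic law
$$\dot u=-\nabla_u\bar L,\qquad \dot p=\tau(\nabla_p\bar L-\lambda p),\tag{4}$$
with $\tau>0$ and $\lambda\ge0$. For $\tau=1$ and $\lambda=0$, it is the plain saddle flow on $\bar L$. The matrix $T$ will depend on the class only.

### C. Main Result

The first theorem says that a class is solvable only when it is strongly convex-strongly concave in hidden coordinates.

**Theorem 1** (Hidden Convex-Concavity)**.** *Let Assumption 1 hold. The following are equivalent:*

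1) *every $L\in\mathcal K$ has a stationary point;*
2) *no $L\in\mathcal K$ has two stationary points;*
3) *$s>0$;*
4) *there is one $T$ for which $\bar L$ is strongly convex-strongly concave for every $L\in\mathcal K$.*

*In this case, $T_+$ and $T_-$ can each be chosen with orthonormal columns so that every $\bar L$ is $s$-strongly convex-strongly concave. No larger constant is possible under this normalization. With $\tau=1$, $\lambda=0$, and $w:=(u,p)$, the law* (4) *satisfies*
$$\|w(t)-w_\star\|\le\|w(0)-w_\star\|e^{-st}.\tag{5}$$

Convexity of a set of Hessians in one fixed dimension is not enough for this conclusion; see Appendix C. The theorem also characterizes individual objectives through their linearly parametrized sums.

**Corollary 2.** *Let $L_0\in\mathcal C^2(\mathbb R^k)$ have a bounded Hessian. It is strongly convex-strongly concave in some linear coordinates if and only if the Hessians of all functions*
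$$z\mapsto\sum_jL_0(za_j+b_j),\qquad b_j\in\mathbb R^k,\quad \sum_ja_ja_j^T=I_d,\quad d\ge1,$$
*have singular values uniformly bounded away from zero.*

To study arbitrary algorithms, we require an interior point. This excludes rigid classes that contain only quadratics.

**Assumption 2.** *There are $\rho>0$ and a nonsingular indefinite $Q\in\mathbb S^k$ such that $Q+\Delta\in\mathcal K_d$ for all $d$ and all $\Delta\in\mathbb S^{kd}$ with $\|\Delta\|\le\rho$.*

Let $Q$ have $k_x$ positive and $k_y$ negative eigenvalues. The *hidden moduli* of $\mathcal K$ are
$$\mu_x:=\max_{\dim E=k_x}\inf\ \langle z,Hz\rangle,\qquad \mu_y:=\max_{\dim E=k_y}\inf\ \langle z,-Hz\rangle,\tag{6}$$
where the infima run over all $d$, all $H\in\mathcal K_d$, and all unit $z\in E^d$. We consider two promises:

- (P1) $L$ has a stationary point in the unit ball.
- (P2) $\|\nabla L(z)-Qz\|\le1$ for all $z$.

Promise (P2) implies that a stationary point exists, by Brouwer's theorem. The constant $1$ in either promise is only a normalization, since $L(Gz)/G^2$ has the same set of Hessians as $L$.

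Let $N_i(\epsilon)$ be the least number of queries to $(L,\nabla L)$ with which a deterministic algorithm finds an $\epsilon$-stationary point of every $L\in\mathcal K$ satisfying (P$i$), in every dimension. Hidden constants depend on the class. We call $N_i$ *exponential* if $N_i(\epsilon)\ge2^{\epsilon^{-c}}$ for some $c>0$ and all small $\epsilon$.

**Theorem 3** (Classification under (P1))**.** *Let Assumptions 1 and 2 hold, and set $\mu:=\min\{\mu_x,\mu_y\}$.*

1) *If $\mu>0$, then $N_1(\epsilon)=O(\log(1/\epsilon))$.*
2) *If $\mu=0$, then $N_1(\epsilon)$ is $\Omega(\epsilon^{-1/2})$ and $O(\epsilon^{-1})$.*
3) *If $\mu<0$, then $N_1$ is exponential.*

Under (P2), one hidden modulus is enough. The converse uses the assumption that the class allows either player's curvature to be improved.

**Assumption 3.** *There are subspaces $X,Y$ of dimensions $k_x,k_y$, with $Q\succ0$ on $X$ and $Q\prec0$ on $Y$, such that the following holds. Every $H\in\mathcal K_d$ satisfies $H^-\preceq H\preceq H^+$ for some $H^\pm\in\mathcal K_d$ with $H^+\succeq0$ on $X^d$ and $H^-\preceq0$ on $Y^d$.*

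This holds for any class with a greatest and a least element. It also holds for classes defined by separate bounds on $\nabla^2_{xx}L$, $\nabla^2_{yy}L$, and $\nabla^2_{xy}L$, when $Q_{xx}\succ0\succ Q_{yy}$.

**Theorem 4** (Classification under (P2))**.** *Let Assumptions 1 and 2 hold.*

1) *If $\mu_x,\mu_y>0$, then $N_2(\epsilon)=O(\log(1/\epsilon))$.*
2) *If $\mu_x\mu_y<0$, then $N_2(\epsilon)=\Theta(\epsilon^{-2})$.*
3) *If $\mu_x,\mu_y<0$ and Assumption 3 holds, then $N_2$ is exponential.*

*Whenever $\max\{\mu_x,\mu_y\}\ge0$, $N_2(\epsilon)$ is bounded by a polynomial in $1/\epsilon$.*

**Remark 1.** *Conditions that are not preserved by averaging, such as those of* [5] *and* [7]*, violate Assumption 1 and are not classified here. Assumption 3 is used only in part 3) of Theorem 4. We do not know whether it can be removed.*

## III. ALGORITHM DEVELOPMENT AND ANALYSIS

We construct $T$ in two steps. First we find one preconditioner that makes every gradient in the class strongly monotone. Then we read $T$ off its invariant subspaces.

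### A. A Common Preconditioner

Let $H\in\mathcal K_d$ and $z\ne0$. Let the columns of $V$ be an orthonormal basis of the row space of $z$. Put $z':=zV$, and let $H'$ be the restriction of $H$ by $V$. Then $z=z'V^T$, so
$$H'z'=(Hz)V,\qquad (H'z')z'^T=(Hz)z^T,\qquad\|z'\|=\|z\|.\tag{7}$$
The matrix $z'$ has full column rank and at most $k$ columns. In particular, every eigenvalue occurring in $\mathcal K$ occurs for some $d\le k$, and the gap is attained.

**Lemma 5.** *Let Assumption 1 hold and $s>0$. There are $M\in\mathbb R^{k\times k}$ and $\gamma>0$ such that*
$$\langle Mz,Hz\rangle\ge\gamma\|z\|^2\quad\text{for all }d,\ H\in\mathcal K_d,\text{ and }z.\tag{8}$$

*Proof.* Consider
$$\mathcal C:=\{(Hz)z^T:\ d\ge1,\ H\in\mathcal K_d,\ \|z\|=1\}\subset\mathbb R^{k\times k}.$$
By (7), it suffices to take $d\le k$, so $\mathcal C$ is compact. It is convex, because $H_1\oplus H_2$ and $[\sqrt t z_1,\ \sqrt{1-t}z_2]$ produce the corresponding convex combination.

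Suppose $0\in\mathcal C$. Then (7) gives $(H'z')z'^T=0$ with $z'$ of full column rank. Hence $H'z'=0$, contradicting $s>0$. Strict separation now gives $M$ and $\gamma>0$ with $\langle M,C\rangle\ge\gamma$ on $\mathcal C$. Since $\langle M,(Hz)z^T\rangle=\langle Mz,Hz\rangle$, this is (8). ■

### B. Change-of-Variable Conditioning

**Lemma 6.** *If* (8) *holds, then $\mathbb R^k=E_+\oplus E_-$, where every $H\in\mathcal K_d$ is positive definite on $E_+^d$ and negative definite on $E_-^d$.*

*Proof.* Along $\dot z=Mz$, the symmetry of $H$ gives
$$\tfrac{d}{dt}\langle z,Hz\rangle\ge2\gamma\|z\|^2.$$
There is thus no nonzero constant or periodic solution, so $M$ has no eigenvalue on the imaginary axis. Let $E_+$ and $E_-$ be its unstable and stable subspaces.

A nonzero solution in $E_+^d$ tends to zero as $t\to-\infty$, so $\langle z,Hz\rangle>0$ along it. A nonzero solution in $E_-^d$ tends to zero as $t\to+\infty$, so $\langle z,Hz\rangle<0$ along it. ■

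*Proof of Theorem 1.* If $s=0$, then $Hv=0$ for some $H$ in the class and some $v\ne0$. The function $\frac12\langle z,Hz\rangle$ has many stationary points, and subtracting $\langle v,z\rangle$ leaves none. So each of 1) and 2) implies 3). It is standard that 4) implies 1) and 2).

Now let $s>0$. For $0<r<s$, the enlarged class
$$\{H+\Delta:\ H\in\mathcal K_d,\ \Delta\in\mathbb S^{kd},\ \|\Delta\|\le r\}$$
satisfies Assumption 1 and has gap at least $s-r$. Apply Lemmas 5 and 6 to it and take $\Delta=\mp rI$. We obtain complementary subspaces on which every $H\in\mathcal K_d$ satisfies $H\succeq rI$ and $H\preceq-rI$, respectively.

Let $r\uparrow s$ along a sequence for which both subspaces have constant dimension and converge. The limits satisfy
$$H\succeq sI\ \text{ on }E_+^d,\qquad H\preceq-sI\ \text{ on }E_-^d.\tag{9}$$
They intersect trivially by (9), so they are still complementary. Let $T_\pm$ be orthonormal bases of $E_\pm$. By (2) and (9), every $\bar L$ is $s$-strongly convex-strongly concave. The field $(\nabla_u\bar L,-\nabla_p\bar L)$ is then $s$-strongly monotone, which gives (5).

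Finally, suppose (9) holds with $s'$ in place of $s$ for some complementary pair. By the Courant–Fischer theorem, no $H$ has an eigenvalue in $(-s',s')$. Hence $s'\le s$. ■

*Proof of Corollary 2.* The Hessians in question are the matrices $\sum_jH_j\otimes a_ja_j^T$, where the $H_j$ are arbitrary Hessians of $L_0$. Their closures satisfy Assumption 1, so a positive gap gives the coordinates by Theorem 1. Conversely, bounds of the form (9) pass from the $H_j$ to these sums and give a positive gap. ■

If a class contains $Q$ and $s>0$, then (9) forces $\dim E_+=k_x$ and $\dim E_-=k_y$. Therefore
$$s>0\ \Longrightarrow\ \mu_x,\mu_y\ge s.\tag{10}$$

### C. Convergence Analysis

The next lemma covers the one-sided case. Its proof is a two-time-scale argument in the style of [9], [17].

**Lemma 7.** *Let $Q$ be negative definite on a $k_y$-dimensional subspace $E$. Let $L$ have an $l$-Lipschitz gradient, satisfy* (P2)*, and be concave along $E^d$ with modulus $m\ge0$. An Euler discretization of* (4) *finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps if $m>0$, and in $O(\epsilon^{-7})$ steps if $m=0$, uniformly in $d$.*

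*Proof.* Choose $T$ with $\operatorname{range}T_-=E$ and $T^TQT=\operatorname{diag}(I,-I)$. Up to an additive constant,
$$\bar L=\tfrac12\|u\|^2-\tfrac12\|p\|^2+\psi,\qquad\psi(0)=0,\quad\|\nabla\psi\|\le G:=\|T\|.$$
Take $\lambda=0$ if $m>0$, and $\lambda=\epsilon$ otherwise. Set $S:=\bar L-\frac\lambda2\|p\|^2$. Let $\ell$ be a Lipschitz constant of $\nabla S$, and let $\ell/\kappa$ be its modulus of strong concavity in $p$. Then $\kappa=O(1)$ in the first case and $\kappa=O(1/\epsilon)$ in the second.

Define $\Phi(u):=\max_pS(u,p)$ and $W:=2\Phi-S$. By Danskin's theorem and strong concavity,
$$\|\nabla\Phi-\nabla_uS\|\le\kappa\|\nabla_pS\|,$$
and $\nabla W$ is $5\ell\kappa$-Lipschitz. With $\tau=1+2\kappa^2$, the law (4) gives
$$\dot W\le-\|\nabla_uS\|^2+2\kappa\|\nabla_uS\|\|\nabla_pS\|-\tau\|\nabla_pS\|^2\le-\tfrac12\|\nabla S\|^2.$$
The velocity has norm at most $3\kappa^2\|\nabla S\|$. So an Euler step of size $\nu=1/(90\ell\kappa^5)$ decreases $W$ by at least $\frac\nu4\|\nabla S\|^2$.

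We have $W\ge\Phi\ge S(u,0)\ge-G^2/2$ and $W(0,0)=2\Phi(0)\le G^2$. Starting from zero, some iterate among the first $O(\kappa^5\epsilon^{-2})$ therefore has $\|\nabla S\|\le\epsilon$. There $\|p\|\le G+\epsilon$, and so $\|\nabla L\|=O(\epsilon)$. ■

*Upper bounds in Theorems 3 and 4.* Let $E_+$ and $E_-$ attain (6). Since $Q\pm\rho I\in\mathcal K_1$,
$$\mu_x\ge0\Rightarrow Q\succeq\rho I\text{ on }E_+,\qquad\mu_y\ge0\Rightarrow Q\preceq-\rho I\text{ on }E_-.\tag{11}$$
If both moduli are nonnegative, then $E_+$ and $E_-$ are complementary. Their orthonormal bases make $\bar L$ convex-concave with modulus $\mu$ and with a $2l$-Lipschitz gradient.

For $\mu>0$, we have $\mu=s$, and the extragradient method takes $O((l/s)\log(1/\epsilon))$ steps [18]. For $\mu=0$ and (P1), the anchored extragradient method takes $O(1/\epsilon)$ steps [19]. The remaining upper bounds follow from (11) and Lemma 7, applied to $L$ or $-L$. ■

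## IV. LOWER BOUNDS FOR NONCONVEX-NONCONCAVE CLASSES

We now show that a negative hidden modulus leaves room inside the class for a general hard problem. The lower bound for the boundary case $\mu=0$ is proved in Appendix B.

### A. A Model Problem

Fix $a,b,\alpha,\beta>0$ and consider
$$\Gamma(\xi,\eta):=\tfrac a2\|\xi\|^2-\tfrac b2\|\eta\|^2+\phi(\xi,\eta),\qquad\xi,\eta\in\mathbb R^n.\tag{12}$$
Here $n$ is arbitrary, and the unknown $\phi$ satisfies $\|\nabla\phi\|\le1$ and $-\alpha I\preceq\nabla^2\phi\preceq\beta I$.

**Lemma 8.** *Consider the number of queries needed to find an $\epsilon$-stationary point of $\Gamma$.*

1) *If $\eta$ is absent and $\alpha>a$, it is $\Omega(\epsilon^{-2})$. The same holds if $\xi$ is absent and $\beta>b$.*
2) *If $\alpha>a$ and $\beta>b$, it is exponential.*

The proof is given in Appendix A.

### B. Nearly Singular Hessians

**Lemma 9.** *Let $\mathcal K'\subseteq\mathcal K$ satisfy Assumption 1, contain $Q$, and have a negative hidden modulus. There are $H$ in $\mathcal K'$ and $t_\star\in(0,1)$ such that $H(t):=(1-t)Q+tH$ is nonsingular on $[0,t_\star)$ and singular at $t_\star$.*

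*Proof.* The class $(1-t)Q+t\mathcal K'$ satisfies Assumption 1 and contains $Q$. Its moduli differ from those of $\mathcal K'$ by at most $2l(1-t)$. So one of them is negative for some $t<1$. By (10), the gap of that class is zero. The gap is attained, so some $H(t)$ is singular. Take the first singular point on its segment. ■

We will use one or two such segments. Let $\bar t<1$ be the largest of their values $t_\star$, and put $\rho_0:=(1-\bar t)\rho$.

Any direct sum $\tilde H$ of points $H(t)$ on these segments with $t\le\bar t$ equals $(1-\bar t)Q+\bar tH'$ for some $H'$ in $\mathcal K$. Convexity and Assumption 2 give
$$\tilde H+\Delta\ \text{ lies in }\mathcal K\ \text{ for all symmetric }\Delta\text{ with }\|\Delta\|\le\rho_0.\tag{13}$$
On each segment, fix $t<t_\star$ so close to $t_\star$ that $H(t)$ has an eigenvalue of magnitude less than $\rho_0/4$. We call this nonzero eigenvalue, and a unit eigenvector for it, *soft*. In (12), we take $\alpha=\beta=\rho_0/2$.

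### C. Embedding the Model

*Proof of Theorem 3, part 3).* Apply Lemma 9 to $\mathcal K$. After negating the class if necessary, the soft eigenvalue is some $a>0$. Let $H^\flat$ be the direct sum of $2n$ copies of $H(t)$, and let $(\xi,\eta)$ be the coordinates of $z$ along the $2n$ soft eigenvectors. Define
$$L(z):=\tfrac12\langle z,H^\flat z\rangle-a\|\eta\|^2+\phi(\xi,\eta).$$
By (13), $L\in\mathcal K$. It is the sum of $\Gamma$, with $b=a$, and a quadratic form in the orthogonal coordinates. Hence $\|\nabla\Gamma\|\le\|\nabla L\|$. By Brouwer's theorem, $L$ has a stationary point of norm at most $1/a$. A constant rescaling gives (P1), and Lemma 8 applies. ■

Under (P2), the Hessian must return to $Q$ at infinity without creating new stationary points. This is why Lemma 9 provides a whole nonsingular segment.

*Lower bounds in Theorem 4.* We begin with part 3). The subclass
$$\mathcal K^+:=\{H\text{ in }\mathcal K:\ H\succeq0\text{ on }X^d\}$$
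satisfies Assumption 1 and contains $Q$. By Assumption 3, it has the same modulus $\mu_y<0$ as $\mathcal K$. Apply Lemma 9 to it.

On the resulting segment, $H(t)\succeq(1-t_\star)Q\succ0$ on $X^d$ for $t\le t_\star$. So the $k_xd$ largest eigenvalues stay away from zero. For $t<t_\star$, the inertia is that of $Q$, so all other eigenvalues are negative. Thus the soft eigenvalue can be taken negative, say $-b$. The symmetric argument with $Y$ gives a second segment with a positive soft eigenvalue $a$.

Let $H^\flat$ be the direct sum of $n$ copies of each of the two chosen matrices. Let $\xi$ and $\eta$ be the coordinates along the soft eigenvectors for $a$ and $-b$. All matrices on the segment from $Q$ to $H^\flat$ satisfy (13). Their singular values are at least some $c_0>0$ independent of $n$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $R:=4/c_0$ and $\theta\in(0,1]$, set
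$$\omega(z):=\chi\big(\theta\log(\|z\|/R)\big),\qquad H_z:=Q+\omega(z)(H^\flat-Q),\qquad q(z):=\tfrac12\langle z,H_zz\rangle,$$
where $\omega(0):=1$. We have $\|\nabla\omega\|=O(\theta/\|z\|)$ and $\|\nabla^2\omega\|=O(\theta/\|z\|^2)$. Hence, for an absolute constant $C$,
$$\|\nabla q(z)-H_zz\|\le Cl\theta\|z\|,\qquad\|\nabla^2q(z)-H_z\|\le Cl\theta.$$
Choose $\theta$ with $Cl\theta\le\frac12\min\{c_0,\rho_0\}$, and let $L:=q+\phi(\xi,\eta)$. Then $L\in\mathcal K$ by (13).

Since $\|\nabla q(z)\|\ge c_0\|z\|/2$, every point with $\|\nabla L(z)\|\le1$ has $\|z\|\le R$. There $\nabla q=H^\flat z$, so $\|\nabla\Gamma(\xi,\eta)\|\le\|\nabla L(z)\|$.

Also, $\nabla q=Qz$ for $\|z\|\ge Re^{1/\theta}$. Thus $\|\nabla L-Qz\|$ is bounded independently of $n$, and a constant rescaling gives (P2). Each query to $L$ costs one query to $\phi$, so part 2) of Lemma 8 proves the claim.

For part 2) of the theorem, apply Lemma 9 to $\mathcal K$ itself and repeat the construction with that single segment. Only one of $\xi,\eta$ is then present, and part 1) of Lemma 8 applies. ■

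## V. APPLICATION TO BILINEARLY COUPLED MINIMAX PROBLEMS

We return to the problem of [6, Sec. IV]:
$$L(x,y)=f(x)+y^TAx-g(y),\tag{14}$$
$$-m_fI\preceq\nabla^2f\preceq l_fI,\qquad-m_gI\preceq\nabla^2g\preceq l_gI,$$
where $m_f,l_f,m_g,l_g>0$. Let $A$ be a known square matrix with singular values in $[\sigma,\bar\sigma]$, where $\sigma>0$. Let $f$ and $g$ be $1$-Lipschitz, so that a stationary point exists. Write $N(\epsilon)$ for the worst-case query complexity over all such problems in all dimensions.

The coupling is exactly bilinear, so Assumption 2 fails. The classification nevertheless persists.

**Theorem 10** (Two Coupling Thresholds)**.** *Let $\theta_-:=\min\{m_fl_g,m_gl_f\}$ and $\theta_+:=\max\{m_fl_g,m_gl_f\}$.*

1) *If $\sigma^2>\theta_+$, then $N(\epsilon)=O(\log(1/\epsilon))$. After a change of variable, the plain saddle flow converges exponentially, even if $f$ and $g$ are not Lipschitz.*
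2) *If $\theta_-<\sigma^2<\theta_+$, then $N(\epsilon)=\Theta(\epsilon^{-2})$.*
3) *If $\sigma^2<\theta_-$, then $N$ is exponential.*

*Moreover, $N$ is polynomially bounded if and only if $\sigma^2\ge\theta_-$.*

*Proof.* For the upper bounds, substitute $y'=A^Ty/\sigma$. Since $\|\sigma A^{-T}\|\le1$, this preserves the bounds on $g$. It changes gradient norms by a factor of at most $\bar\sigma/\sigma$. So we may assume $A=\sigma I$, and (P2) holds up to scaling with $Q=\left[\begin{smallmatrix}0&\sigma\\\sigma&0\end{smallmatrix}\right]$.

Consider the invertible change of variable
$$x=u-\frac{\sigma}{l_f}p,\qquad y=p+\frac{\sigma}{l_g}u.$$
It gives
$$\nabla^2_{uu}\bar L=\nabla^2f+\frac{2\sigma^2}{l_g}I-\frac{\sigma^2}{l_g^2}\nabla^2g\succeq\Big(\frac{\sigma^2}{l_g}-m_f\Big)I,$$
$$\nabla^2_{pp}\bar L=\frac{\sigma^2}{l_f^2}\nabla^2f-\frac{2\sigma^2}{l_f}I-\nabla^2g\preceq-\Big(\frac{\sigma^2}{l_f}-m_g\Big)I.$$
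The form $Q$ is positive in the $u$ direction and negative in the $p$ direction. All upper bounds now follow as in Section III-C.

For the lower bounds, take $A=\sigma I$, $x=(\xi,\eta)$, $y=(y_1,y_2)$, and $R=2/\sigma$. Set
$$f:=\phi,\qquad g(y):=l_gh_R(y_1)-m_gh_R(y_2).$$
A constant rescaling makes both functions $1$-Lipschitz. If $\|\nabla L\|\le1$, then $\nabla_xL=\nabla\phi+\sigma y$ forces $\|y\|\le R$. Hence $\nabla g(y)=Dy$ with $D:=\operatorname{diag}(l_gI,-m_gI)$, and
$$\nabla_xL+\sigma D^{-1}\nabla_yL=\nabla\phi(x)+\sigma^2D^{-1}x=\nabla\Gamma(x),$$
with $a=\sigma^2/l_g$, $b=\sigma^2/m_g$, $\alpha=m_f$, and $\beta=l_f$. An $\epsilon$-stationary point of $L$ thus gives an $O(\epsilon)$-stationary point of $\Gamma$.

The condition $\alpha>a$ reads $\sigma^2<m_fl_g$, and $\beta>b$ reads $\sigma^2<m_gl_f$. If both hold, use part 2) of Lemma 8. If one holds, keep only the corresponding group of variables and use part 1). ■

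**Remark 2.** *Two-sided interaction dominance* [5] *holds throughout this class only if $\sigma^2>m_f(l_g+r)$ and $\sigma^2>m_g(l_f+r)$ for a proximal parameter $r>\max\{m_f,m_g\}$. Its tightness in* [5] *concerns the proximal point method, whereas the thresholds of Theorem 10 apply to every deterministic first-order algorithm. The middle regime can be wide. For $m_f=l_f=l_g=1$ and $m_g=0.01$, it is $0.1<\sigma<1$.*

## VI. CONCLUSION

For Hessian constraints that survive separable sums and restrictions, solvability of every member is equivalent to strong convexity-strong concavity in one fixed system of coordinates. Two hidden moduli then determine, under the stated assumptions, whether finding a stationary point takes logarithmically, polynomially, or exponentially many queries. For bilinear coupling, the transitions occur exactly at $\sigma^2=m_fl_g$ and $\sigma^2=m_gl_f$. The optimal exponents when a modulus vanishes, and the classification under (P2) without Assumption 3, remain open.

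## REFERENCES

[1] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[2] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Systems Letters*, vol. 3, pp. 43–48, 2019.

[3] D. Kovalev and E. Borodich, "On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: Lower bounds and optimal algorithms," arXiv:2411.14601, 2024.

[4] J. Abernethy, K. A. Lai, and A. Wibisono, "Last-iterate convergence rates for min-max optimization," arXiv:1906.02027, 2019.

[5] B. Grimmer, H. Lu, P. Worah, and V. Mirrokni, "The landscape of the proximal point method for nonconvex–nonconcave minimax optimization," *Mathematical Programming*, vol. 201, pp. 373–407, 2023.

[6] Y. Liu, E. Mallada, Z. Li, and P. You, "Accelerated saddle flow dynamics for bilinearly coupled minimax problems," manuscript, 2024.

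[7] H. Su, L. Zhang, and J. Zhao, "First-order optimization under uniform nondegeneracy: Geometry, computation, and information," arXiv:2609.06946, 2026.

[8] H. Su, L. Zhang, and J. Zhao, "Descent–ascent structure of uniform nondegeneracy," arXiv:2610.06115, 2026.

[9] T. Lin, C. Jin, and M. I. Jordan, "On gradient descent ascent for nonconvex-concave minimax problems," in *ICML*, 2020.

[10] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.

[11] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

[12] A. C. Lazer, "Application of a lemma on bilinear forms to a problem in nonlinear oscillations," *Proceedings of the AMS*, vol. 33, pp. 89–94, 1972.

[13] E. G. Effros and S. Winkler, "Matrix convexity: Operator analogues of the bipolar and Hahn–Banach theorems," *Journal of Functional Analysis*, vol. 144, pp. 117–152, 1997.

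[14] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *Journal of Mathematical Systems, Estimation, and Control*, vol. 3, pp. 301–319, 1993.

[15] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *Journal of Mathematical Analysis and Applications*, vol. 4, pp. 72–84, 1962.

[16] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[17] J. Yang, N. Kiyavash, and N. He, "Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems," in *NeurIPS*, 2020.

[18] A. Mokhtari, A. Ozdaglar, and S. Pattathil, "A unified analysis of extra-gradient and optimistic gradient methods for saddle point problems: Proximal point approach," in *AISTATS*, 2020.

[19] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," in *ICML*, 2021.

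## APPENDIX

### A. Proof of Lemma 8

In both parts, we first construct a $G$-Lipschitz $\phi$. Replacing it by $\phi(G\,\cdot)/G^2$ makes it $1$-Lipschitz, preserves its Hessian bounds, and divides the required accuracy by $G$.

*Part 1).* By negation, it suffices to treat the case where $\eta$ is absent. The construction in [10, Sec. 5] gives an absolute constant $C$ with the following property. For every $J$, there is a family of smooth functions $\Psi$ on some $\mathbb R^n$, with $\|\nabla\Psi\|\le C\sqrt J$ and $\|\nabla^2\Psi\|\le C$, on which every algorithm needs $\Omega(J)$ queries to find $\xi$ with
$$\|\nabla\Psi(\xi)+\xi/5\|\le1/2.\tag{15}$$
Take $\delta:=\min\{a,(\alpha-a)/C,\beta/C\}$ and $R:=5(C+1)\sqrt J$. Define
$$\phi:=\delta\Psi-(a-\delta/5)h_R.$$
Then $-\alpha I\preceq\nabla^2\phi\preceq\beta I$, and we can take $G=\Theta(\sqrt J)$.

For $\|\xi\|>R$, we have $\|\nabla\Gamma\|\ge\delta(R/5-C\sqrt J)\ge\delta$. For $\|\xi\|\le R$, we have $\nabla\Gamma=\delta(\nabla\Psi+\xi/5)$. So every $(\delta/2)$-stationary point of $\Gamma$ satisfies (15). After rescaling, accuracy $\Theta(J^{-1/2})$ requires $\Omega(J)$ queries.

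*Part 2).* We use [11, Thm. 6.1], with the cube translated to $[-\frac12,\frac12]^{2n}$. Let $\varsigma_j=1$ for $j\le n$ and $\varsigma_j=-1$ otherwise. That theorem gives $c_1,c_2>0$ such that, for large $n$, the following task needs $2^{n^{c_1}}$ queries. Given $\Psi$ on the cube with $\Psi$ and $\nabla\Psi$ both $1$-Lipschitz, find $w$ in the cube with
$$\varsigma_j\partial_j\Psi(w)(t-w_j)\ge-n^{-c_2}\quad\text{for all }j\text{ and }|t|\le\tfrac12.\tag{16}$$

Put $\gamma:=n^{-c_2}/2$, with $n$ large enough that $\gamma<1/4$. Let $\pi:\mathbb R\to[-\frac12,\frac12]$ be the identity for $|t|\le\frac12-\gamma$, with a derivative that then falls linearly to zero over a length $\gamma$. Let $\tilde\Psi:=\Psi\circ\pi$, with $\pi$ applied coordinatewise. Then $\|\nabla\tilde\Psi\|\le1$ and $\|\nabla^2\tilde\Psi\|\le2/\gamma$ on $\mathbb R^{2n}$.

With $R:=\frac12-2\gamma$ and $\delta:=\frac\gamma2\min\{a,b,\alpha-a,\beta-b\}$, define
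$$\phi(\xi,\eta):=\delta\tilde\Psi(\xi,\eta)-a\sum_jh_R(\xi_j)+b\sum_jh_R(\eta_j).$$
Then $-\alpha I\preceq\nabla^2\phi\preceq\beta I$, and we can take $G=\Theta(\sqrt n)$. Write $w=(\xi,\eta)$ and $e(t):=t-h_R'(t)$. We have
$$\varsigma_j\partial_j\Gamma(w)=r_je(w_j)+\delta\varsigma_j\partial_j\tilde\Psi(w),\qquad r_j\in\{a,b\}.\tag{17}$$

Suppose $\|\nabla\Gamma(w)\|\le\delta\gamma$. By (17), $|e(w_j)|\le2\delta/r_j\le\gamma$. So $|w_j|\le\frac12-\gamma$ for all $j$, and $\nabla\tilde\Psi(w)=\nabla\Psi(w)$. Let $v_j:=\varsigma_j\partial_j\Psi(w)\in[-1,1]$. There are three cases.

- If $v_j>\gamma$, then (17) gives $e(w_j)<0$, so $w_j<-\frac12+2\gamma$.
- If $v_j<-\gamma$, then likewise $w_j>\frac12-2\gamma$.
- Otherwise, $|v_j|\le\gamma$.

In each case, $v_j(t-w_j)\ge-2\gamma$ for all $|t|\le\frac12$, which is (16). A query to $\phi$ costs one query to $(\Psi,\nabla\Psi)$. After rescaling, accuracy $\delta\gamma/G=\Theta(n^{-2c_2-1/2})$ thus requires $\Omega(2^{n^{c_1}})$ queries. ■

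### B. Lower Bound in Theorem 3, Part 2)

We use the following result of [16]. Let $0\preceq P\preceq I_n$ and $r=Pw_\star$ with $\|w_\star\|\le1$. A deterministic algorithm that is given $r$ needs $\Omega(\epsilon^{-1/2})$ products with $P$, in the worst case over all dimensions, to find $w$ with $\|Pw-r\|\le\epsilon$.

Since $\mu=0$, (10) gives $s=0$. Take $H_0\in\mathcal K_{d_0}$ and a unit vector $v$ with $H_0v=0$. By (11), the matrix $H_t:=(1-t)H_0+tQ$ is at least $t\rho I$ on $E_+^{d_0}$ and at most $-t\rho I$ on $E_-^{d_0}$. Hence $\|H_t^{-1}\|\le1/(t\rho)$ for $t\in(0,1]$. Set
$$H:=H_0\otimes(I-P)+Q\otimes P,\qquad L(z):=\tfrac12\langle z,Hz\rangle-\langle v\otimes r,z\rangle,$$
where $Q$ acts on $\mathbb R^{kd_0}$.

In an eigenbasis of $P$, the matrix $H$ is the direct sum of the $H_t$ over the eigenvalues $t$ of $P$. So $L\in\mathcal K$, and $L$ has a stationary point of norm at most $1/\rho$. A query to $L$ costs $kd_0$ products with $P$. Finally,
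$$(v^T\otimes I)\nabla L(z)=Pw-r,\qquad w:=(v^TQ\otimes I)z.$$
Every $\epsilon$-stationary point therefore solves the linear system to accuracy $\epsilon$. A constant rescaling gives (P1). ■

### C. Convexity in a Fixed Dimension Is Not Enough

For $x,y\in\mathbb C^3\cong\mathbb R^6$ and real $|t_1|,|t_2|\le2$, consider
$$L(x,y)=\operatorname{Re}\,y^*Bx,\qquad B=\begin{bmatrix}1&it_1&0\\t_2&1&it_1\\0&-t_2&1\end{bmatrix}.$$
Since $\det B=1$, the Hessians form a compact convex set of nonsingular matrices in $\mathbb S^{12}$.

The operations of Assumption 1 allow $(t_1,t_2)$ to be replaced by $(2S_1,0)$ or $(0,2S_2)$ for any real symmetric contractions $S_1,S_2$. Averaging then gives $(S_1,S_2)$. The Schur complement of $B$ onto its middle block becomes $I+i(S_1S_2-S_2S_1)$, which is singular for
$$S_1=\tfrac1{\sqrt2}\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad S_2=\tfrac1{\sqrt2}\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
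Bounds of the form (9) survive these operations and exclude singular matrices. So no single change of variable makes this family strongly convex-strongly concave, although every convex combination of its members has a unique stationary point.
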